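# The Price of Adaptivity in Consistent Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent clustering algorithm keeps a good solution for a growing data set while rarely reclustering. Lattanzi and Vassilvitskii introduced this goal for $k$-clustering and asked whether it can be met for hierarchical clustering. For Dasgupta's objective, we show that the answer depends on whether the input can react to the algorithm.

Our main result is an unconditional lower bound. For $\alpha$ up to order $\sqrt{\log n}/\log\log n$, an $\alpha$-approximate algorithm that is deterministic, or that faces an adaptive adversary, must move a constant fraction of the points $2^{\Omega(\sqrt{\log n}/\alpha)}$ times. The same holds for balanced cut and weighted correlation clustering. Against an oblivious adversary, in contrast, any offline $\alpha$-approximation yields an online $O(\alpha)$-approximation with polylogarithmically many such reclusterings. Finally, we show that the threshold in the lower bound is tight up to its $\log\log n$ factor.

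## 1. Introduction

Online algorithms must act before they have seen their input, and for many clustering problems this makes good irrevocable decisions impossible. Lattanzi & Vassilvitskii (2017) proposed to allow revisions and to count them. For $k$-clustering this program has been very successful. A constant approximation can be maintained with $k\,\mathrm{polylog}\,n$ center changes, which is nearly as few as an algorithm that knows the future would need (Fichtenberger et al., 2021).

The original paper closes by asking how many changes a constant approximation requires for other problems, and it names hierarchical and correlation clustering. In these problems the input is a similarity graph and there are no centers. A few new edges can make a cheap cut expensive, and the next cheap cut may be far away. We ask how often this can happen.

### 1.1. Adaptivity

Suppose that cluster identities are features of a learned model. The model can absorb changes to a small fraction of the points, but it must be retrained once a sizable fraction has moved. We call such an event a *reclustering*.

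A deployed model also influences the data collected next. It therefore matters whether the stream is fixed in advance (an *oblivious* adversary) or may depend on earlier outputs (an *adaptive* adversary). For deterministic algorithms the two settings coincide.

### 1.2. Our Contributions

We determine, up to a $\log\log n$ factor, the best approximation of Dasgupta's cost that is possible with polylogarithmically many reclusterings and unlimited computation.

| Setting | Best approximation ratio |
|---|---|
| Randomized, oblivious adversary | $\Theta(1)$ |
| Deterministic, or adaptive adversary | $\Omega(\sqrt{\log n}/\log\log n)$ and $O(\sqrt{\log n})$ |

In Section 3 we define the model and prove the lower bound. It applies to the total number of point moves as well: a deterministic constant approximation needs $n\,2^{\Omega(\sqrt{\log n})}$ moves, even on graphs with $O(n)$ edges. With knowledge of the future, $O(n\log n)$ moves suffice (Section 4).

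In Section 5 we give a polynomial-time reduction that makes any offline algorithm consistent against an oblivious adversary, at a constant-factor loss. The lower bound shows that no such reduction exists against an adaptive adversary. In Section 6 we prove that the lower bound is nearly tight.

Our upper bounds count reclusterings. They do not give a near-linear bound on the total number of moves.

### 1.3. Related Work

Consistent $k$-clustering was developed further by Fichtenberger et al. (2021), Chan et al. (2025) and Bhattacharya et al. (2025). For correlation clustering on complete unweighted graphs, Cohen-Addad et al. (2022) obtain a constant approximation with logarithmic recourse per point. Corollary 3.7 rules out a deterministic analogue for general weights.

The objective we study is due to Dasgupta (2016). Charikar & Chatziafratis (2017) give an offline $O(\sqrt{\log n})$-approximation and show that constant factors are hard under the Small-Set Expansion Hypothesis. Online and dynamic hierarchies have been studied for other quality measures (Rajagopalan et al., 2019; Yu et al., 2025), and dynamic cut problems for their update time (Goranci et al., 2026). Beimel et al. (2022) separate oblivious from adaptive adversaries for dynamic algorithms under cryptographic assumptions, and Cohen et al. (2026) study adaptivity for the Meyerson sketch. Our separation is information-theoretic.

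Several of our ingredients have precedents.

- Nearly orthogonal directions drive the Ruzsa–Szemerédi graphs of Fischer et al. (2002).
- Shaping cut costs by planting cheap interfaces is familiar from homogenization (Braides & Kreutz, 2018).
- The Gaussian arcs in Lemma 3.6 are the interpolation of Maurey and Pisier (Pisier, 1986).
- Regularization is a standard way to stabilize online solutions (Buchbinder et al., 2014).
- The use of an approximation algorithm to decompose a fractional point is due to Carr & Vempala (2002).

## 2. Preliminaries

Let $V$ be a set of points with similarities $w(u,v)\ge0$ on unordered pairs. For a function $d$ on pairs, write $\langle w,d\rangle=\sum_{\{u,v\}}w(u,v)d(u,v)$.

A *hierarchy* $T$ is a rooted binary tree with leaf set $V$. Its *clusters* are the leaf sets of its subtrees. Let $\rho_T(u,v)$ be the size of the smallest cluster containing $u\neq v$, and let $\rho_T(v,v)=0$. This is an ultrametric. Dasgupta's cost is $\mathsf{cost}(T)=\langle w,\rho_T\rangle$, and $\mathsf{opt}$ is its minimum. Every cluster $A$ of $T$ satisfies

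$$\mathsf{cost}(T)\ge |A|\cdot w(A,V\setminus A).\tag{1}$$

The *restriction* $T|S$ has as its clusters the nonempty sets $C\cap S$, where $C$ is a cluster of $T$. Restriction never increases $\rho_T$.

For a map $f:V\to V$, let $\mathrm{mv}(f)$ be the number of points that $f$ does not fix, and let $(d\circ f)(u,v)=d(f(u),f(v))$.

The algorithms use three known results. The lower bound uses none of them.

**Fact 2.1** (Călinescu et al., 2004). *Let $d$ be a metric on a set $V$ of $m$ points, let $w\ge 0$, and let $\emptyset\ne S\subseteq V$. There is a map $f:V\to S$ that fixes $S$ and satisfies $\langle w,d\circ f\rangle\le O(\log m)\langle w,d\rangle$.*

**Fact 2.2** (Kleinberg & Tardos, 2002). *Metric labeling has a polynomial-time constant approximation on hierarchically well-separated trees, and hence on ultrametrics. In particular, given $T$, $w$ and $\Lambda\ge0$, one can minimize $\langle w,\rho_T\circ\pi\rangle+\Lambda\,\mathrm{mv}(\pi)$ over maps $\pi:V\to V$ within an absolute constant factor $c_0$.*

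**Fact 2.3** (Arora et al., 2009). *Consider $k\ge2$ unit vectors whose squared distances obey the triangle inequality and average at least $1$ over all $k^2$ ordered pairs. In expected polynomial time one can find two subsets of size $\Omega(k)$ whose squared distance from each other is $\Omega(1/\sqrt{\log k})$.*

## 3. Consistency

Points $1,\dots,n$ arrive in order, and each reveals its similarities to the earlier points. Similarities are nonnegative integers bounded by a polynomial in $n$. At time $t$ the algorithm outputs a hierarchy $T_t$ on $[t]$. We write $\mathsf{cost}_t$ and $\mathsf{opt}_t$ for the cost and the optimum at time $t$. By restriction, $\mathsf{opt}_t$ is nondecreasing.

**Definition 3.1.** *For $s\le t$, the number of* moves *$|T_t-T_s|$ is the least size of a set $U\subseteq[s]$ such that $T_s$ and $T_t$ have the same restriction to $[s]\setminus U$.*

New points are thus placed for free. Taking unions of the sets $U$ shows that moves obey the triangle inequality.

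**Definition 3.2.** *A sequence $T_1,\dots,T_n$ is $(\alpha,\beta)$-consistent with tolerance $\varepsilon$ if:*

*(i)* **Approximation.** *$\mathsf{cost}_t(T_t)\le\alpha\,\mathsf{opt}_t$ for all $t$.*

*(ii)* **Consistency.** *Time can be divided into at most $\beta$ intervals such that $|T_t-T_s|\le\varepsilon s$ whenever $s\le t$ lie in the same interval.*

We call $\beta$ the number of reclusterings.

Some tolerance is needed even against an oblivious adversary. Start with $n/2$ isolated points. Then add $n/(100\alpha)$ points, each joined by unit weights to a random pair of unused initial points. The optimum stays at most $n/(20\alpha)$. With probability at least $1/2$, each new pair has $\rho_T>n/5$ in the current tree. Hence tolerance $0$ forces $\Omega(n/\alpha)$ changes in expectation.

### 3.1. A lower bound

**Theorem 3.3.** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large and $1\le\alpha\le c\sqrt{\ln n}/\ln\ln n$. An adaptive adversary, using $O(n)$ nonzero similarities, can force every $\alpha$-approximate online algorithm to make*

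$$\beta\ge e^{c\sqrt{\ln n}/\alpha}$$

*reclusterings at tolerance $1/10$, and $\sum_t|T_{t+1}-T_t|\ge n\,e^{c\sqrt{\ln n}/\alpha}$ moves in total.*

We cut Gaussian space with $R$ nearly orthogonal hyperplanes and use the cells as a graph. Each hyperplane is a cheap balanced cut. Whichever balanced cut the algorithm chooses, we send a large flow across it. At any location this flow is nearly parallel to almost all of the hyperplanes, so little weight must be added to carry it. The added weight makes every cut near the algorithm's choice expensive, while most hyperplanes stay cheap. The adversary can then repeat.

Take $c=10^{-6}$ and set

$$\lambda=\frac{10^{-4}}{\alpha},\qquad R=\Big\lfloor e^{10^{-5}\sqrt{\ln n}/\alpha}\Big\rfloor,\qquad D=\Big\lceil\frac{16\ln R}{\lambda^{2}}\Big\rceil,\qquad \beta_0=\Big\lfloor\frac{\lambda^3R}{D}\Big\rfloor .$$

For large $n$ we have $\ln^9n\le R=n^{o(1)}$, $D/\lambda^3=O(\ln^{2.5}n)$ and $D\ln R\le0.17\ln n$. Consequently $D\le R$, $\beta_0\ge\sqrt R$ and $(R+1)^D\le n^{0.2}$.

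### 3.2. The arrangement

**Lemma 3.4.** *There are unit vectors $u_1,\dots,u_R\in\mathbb R^D$, no two of them parallel, such that:*

*(i) every $z$ with $\|z\|\le1$ has $|\langle z,u_j\rangle|>\lambda$ for fewer than $D$ indices $j$;*

*(ii) $\|\sum_js_ju_j\|\le3R/\sqrt D$ for all $s\in[-1,1]^R$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. A signed sum $S$ of $k$ of them has independent subgaussian coordinates with variance proxy $k/D$. Hence $\mathbb E\,e^{D\|S\|^2/4k}\le2^{D/2}$, and

$$\Pr[\|S\|>x]\le2^{D/2}e^{-Dx^2/4k}.$$

If (i) fails, some signed sum of $D$ vectors is longer than $\lambda D$. This has probability at most $(2R)^D2^{D/2}R^{-4D}=o(1)$. By convexity it suffices to check (ii) for $s\in\{\pm1\}^R$, so (ii) fails with probability at most $2^R2^{D/2}e^{-9R/4}=o(1)$. Some two vectors are parallel with probability at most $R^22^{-D}=o(1)$. ∎

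The hyperplanes $H_j=u_j^\perp$ divide $\mathbb R^D$ into $Q\le(R+1)^D\le n^{0.2}$ cells. Two cells are adjacent if they share a facet. Each facet lies in exactly one hyperplane, and there are at most $RQ$ facets. Let $\gamma$ and $\gamma_j$ be the standard Gaussian probability measures on $\mathbb R^D$ and on $H_j$.

**Lemma 3.5.** *For every cell $K$, the set of points separated from $K$ by fewer than $R/10$ hyperplanes has $\gamma$-measure at most $1/R$. In particular, $\gamma(K)\le1/R$.*

*Proof.* Let $s_j$ be the sign of $\langle u_j,\cdot\rangle$ on $K$. The function

$$\psi(y)=\sum_j\min\{1,\max\{0,-s_j\langle u_j,y\rangle\}\}$$

is at most the number of hyperplanes separating $y$ from $K$. Each term has mean $0.315\ldots>0.3$. By Lemma 3.4(ii), $\psi$ is $3R/\sqrt D$-Lipschitz. Gaussian concentration gives $\gamma\{\psi<R/10\}\le e^{-D/450}\le1/R$. ∎

The next lemma is the core of the construction. Every bounded demand can be routed with load $2\lambda$ per hyperplane, plus a total excess that is far smaller than the combined load $2\lambda R$.

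**Lemma 3.6.** *Let $h:\mathbb R^D\to[0,1]$ be constant on each cell, with Gaussian mean $\bar h$. There is a flow between adjacent cells with net outflow $\gamma(K)(h(K)-\bar h)$ at each cell $K$. Its absolute value on each facet $F\subseteq H_j$ is at most $2\lambda\gamma_j(F)+x_F$, where $x_F\ge0$ and $\sum_Fx_F\le3D/\lambda^2$.*

*Proof.* Let $X,Y$ be independent standard Gaussian vectors, and consider the arc $X\cos\theta+Y\sin\theta$ for $0\le\theta\le\pi/2$. Almost surely it crosses the hyperplanes one at a time, each at most once. Send $h(X)$ units along the cells it visits, and take the expected flow. The net outflow at $K$ is $\mathbb E[h(X)(1_K(X)-1_K(Y))]$, as required.

*The flow through a facet.* Fix $u=u_j$ and write $X=X'+au$ and $Y=Y'+bu$ with $X',Y'\in H_j$. The arc crosses $H_j$ exactly when $ab<0$, which has probability $1/2$. Condition on this event and write $(a,b)=\zeta(\sin\theta,-\cos\theta)$ with $\theta\in(0,\pi/2)$. Then $\theta$ is the crossing angle and is uniform. The variable $\zeta$ is independent of $\theta$, has density $\frac12|\zeta|e^{-\zeta^2/2}$, and its sign gives the direction of the crossing.

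The crossing point $Z=X'\cos\theta+Y'\sin\theta$ and the vector $G'=X'\sin\theta-Y'\cos\theta$ are independent standard Gaussians in $H_j$. They are also independent of $(\theta,\zeta)$, and

$$X=Z\cos\theta+(G'+\zeta u)\sin\theta .$$

Let $\varphi$ be the standard normal density. The density of $\zeta$, multiplied by $\operatorname{sign}\zeta$, equals $\sqrt{\pi/2}\,\zeta\varphi(\zeta)$. The net flow through $F\subseteq H_j$ is therefore

$$\tfrac12\,\mathbb E\big[1_F(Z)\operatorname{sign}(\zeta)h(X)\big]=\sqrt{\pi/8}\int_F\langle\Phi(z),u_j\rangle\,d\gamma_j(z),$$

where

$$\Phi(z)=\mathbb E\big[G\,h(z\cos\theta+G\sin\theta)\big],$$

$G$ is standard Gaussian in $\mathbb R^D$, and $\theta$ is uniform in $(0,\pi/2)$. The field $\Phi$ does not depend on $j$. It satisfies $\|\Phi\|\le1$, because $\mathbb E|\langle G,v\rangle|\le1$ for every unit vector $v$. So the bound on each facet holds with

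$$x_F=\gamma_j\{z\in F:|\langle\Phi(z),u_j\rangle|>2\lambda\}.$$

*The total excess.* For fixed $\theta$, the quantity $\langle\Phi(z),u\rangle$ is the integral of a $[0,1]$-valued function of $g=\langle G,u\rangle$ against the kernel $g\varphi(g)=-\varphi'(g)$. Replacing $z$ by $z+su$ shifts this kernel by $s\cot\theta$. Both kernels have integral zero, so the value changes by at most half their $L_1$ distance. Since $\|\varphi'\|_1\le 1$ and $\|\varphi''\|_1\le1$,

$$|\langle\Phi(z+su)-\Phi(z),u\rangle|\le\mathbb E\min\{1,|s|\cot\theta\}\le\sqrt{|s|}\;\mathbb E\sqrt{\cot\theta}=\sqrt{2|s|}.$$

This is at most $\lambda$ on the interval $|s|\le\lambda^2/2$, whose Gaussian measure is at least $\lambda^2/3$. Hence

$$\frac{\lambda^2}{3}\sum_{F\subseteq H_j}x_F\le\gamma\{z:|\langle\Phi(z),u_j\rangle|>\lambda\}.$$

By Lemma 3.4(i), the right-hand sides sum over $j$ to at most $D$. ∎

### 3.3. The adversary

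*Proof of Theorem 3.3.* Let $N=\lfloor n/2\rfloor$.

*The initial graph.* For each cell $K$, insert a set $V_K$ of $\lceil N\gamma(K)\rceil$ points. One of them is the *hub* of $K$, and it is joined to each of the others with weight $\lceil1/\lambda\rceil$. For each facet $F\subseteq H_j$, join the hubs of its two cells with weight $\lceil N\gamma_j(F)\rceil$. Give each $v\in V_K$ the mass $m_v=\gamma(K)/|V_K|\le1/N$. Later points have mass zero, so the total mass is always $1$.

*A round.* The adversary plays $\beta_0$ rounds. Suppose a round starts at time $t$. By descending to larger children, find a cluster $A$ of $T_t$ with $t/3\le|A|\le2t/3$. Apply Lemma 3.6 to $h(K)=|A\cap V_K|/|V_K|$. For each facet $F$, insert a new point joined with weight $\lceil Nx_F/(2\lambda)\rceil$ to the hubs on both sides of $F$. Regard this point as belonging to one of the two cells.

After the last round, pad the stream with isolated points.

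Rounding and the new points together account for at most $Q+R^2Q\le N/R$ points. Thus $N\le t\le1.01N$ during all rounds, and a union of cells of measure $g$ contains at most $Ng+N/R$ points. There are $O(n)$ edges. Their total weight is at most

$$\frac{2N}{\lambda}+(RN+RQ)+2\beta_0\Big(\frac{3DN}{2\lambda^3}+RQ\Big)\le6RN.\tag{2}$$

*The optimum stays small.* Order the hyperplanes at random. Build a hierarchy by splitting all current clusters along each hyperplane in turn, skipping trivial splits. Finish arbitrarily inside the cells.

By Lemma 3.5, an edge inside a cell has $\rho_T\le2N/R$. Every other edge joins a cell $K$ to a neighbor across some $H_j$, and it is cut when $H_j$ is used. Consider a cell separated from $K$ by at least $R/10$ hyperplanes. It is still in the cluster of $K$ at that moment only if none of those hyperplanes precedes $H_j$, which has probability at most $10/R$. The remaining cells have total measure at most $1/R$.

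So every edge has $\mathbb E\rho_T\le12N/R$. By (2), $\mathsf{opt}\le72N^2$ throughout the rounds.

*Cuts near $A$ become expensive.* Here $\bar h$ is the mass of $A$. Both $A$ and its complement have mass at most $2t/(3N)\le0.7$, so $\bar h(1-\bar h)\ge0.21$.

Multiply the flow of Lemma 3.6 by $N/(2\lambda)$. At the end of the round it fits through the hub edges and the new points. Extend it along the edges inside the cells, so that each point $v$ supplies

$$\frac{N}{2\lambda}\,m_v\,(1_A(v)-\bar h).$$

These supplies have the correct sum in each cell. Each is at most $1/(2\lambda)$ in absolute value, so the extended flow is feasible.

Let $A'$ be any set that agrees with $A$ on all but $t/10$ of the points of $[t]$. The weight leaving $A'$ is at least its net supply, so

$$w(A',\overline{A'})\ge\frac N{2\lambda}\Big(\bar h(1-\bar h)-\frac{t}{10N}\Big)\ge\frac N{20\lambda}.\tag{3}$$

*Each round forces a reclustering.* Let the round end at time $t'$, and suppose $|T_{t'}-T_t|\le t/10$. Then $T_{t'}$ has a cluster $A'$ as above, and $|A'|\ge t/3-t/10\ge N/5$. By (1) and (3),

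$$\mathsf{cost}_{t'}(T_{t'})\ge\frac{N^2}{100\lambda}=100\alpha N^2>\alpha\,\mathsf{opt}_{t'},$$

a contradiction. So the two ends of each round lie in different intervals, and each round costs more than $N/10$ moves. Since $\beta_0\ge\sqrt R$, both bounds follow. ∎

Definitions 3.1 and 3.2 apply equally to flat partitions. *Balanced cut* asks for a bipartition of least weight in which each side holds at least a third of the points. In *weighted correlation clustering*, some pairs instead carry a penalty for being placed together, and the cost is the similarity cut plus the penalties incurred.

**Corollary 3.7.** *Theorem 3.3 also holds for balanced cut and for weighted correlation clustering.*

*Proof.* Use the same graph. For correlation clustering, also match $V_K$ with $V_{-K}$ for each pair of opposite cells, and give each matched pair penalty $N$.

Each hyperplane defines a balanced cut that separates all matched pairs. Each edge crosses at most one hyperplane, so (2) gives $\mathsf{opt}\le6N$ for both problems. An $\alpha$-approximate correlation clustering therefore keeps at most $6\alpha$ matched pairs together, and none of its parts exceeds $2t/3$.

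In both problems, then, some union $A$ of parts has size between $t/3$ and $2t/3$. The adversary plays its round with this $A$. Any partition within $t/10$ moves has a union of parts $A'$ satisfying (3). Its cost is at least $500\alpha N>\alpha\,\mathsf{opt}$. ∎

## 4. Warm up: Keeping One Tree

If the stream is known in advance, the problem is easy. Divide time into $O(\log n)$ intervals in each of which $\mathsf{opt}_t$ at most doubles. In each interval, output restrictions of the tree that is optimal at its end. This sequence is $(2,O(\log n))$-consistent with tolerance $0$, and it makes $O(n\log n)$ moves.

Our online algorithm also keeps one *target* tree for a long time, but it must relocate a few points. Relocation can inflate clusters. The next lemma repairs this with the help of any good tree $T'$.

**Lemma 4.1.** *Given hierarchies $T,T'$ on $V$ and a map $\pi:V\to V$, one can efficiently build a hierarchy $T''$ with*

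$$|T''-T|\le2\,\mathrm{mv}(\pi)\qquad\text{and}\qquad\rho_{T''}\le2\rho_T\circ\pi+\rho_{T'}.$$

*Proof.* Call a cluster $C$ of $T$ *crowded* if $|\pi^{-1}(C)|>2|C|$. Partition $V$ into *blocks*: the maximal crowded clusters, and singletons for the remaining points. In $T$, replace the subtree of each block $P$ by $T'|\pi^{-1}(P)$. Delete empty subtrees and suppress nodes with one child.

If $\pi(u)$ and $\pi(v)$ lie in the same block, then $\rho_{T''}(u,v)\le\rho_{T'}(u,v)$. Otherwise the smallest cluster $C$ of $T$ containing both is not crowded, so $\rho_{T''}(u,v)=|\pi^{-1}(C)|\le2|C|$.

Each crowded block $P$ receives more than $|P|$ moved points. So the crowded blocks contain at most $\mathrm{mv}(\pi)$ points in total. After these points and the moved points are deleted, $T$ and $T''$ coincide. ∎

## 5. Main Algorithm

In this section we make an arbitrary offline algorithm consistent against an oblivious adversary. The framework is reused in Section 6.

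### 5.1. Main ideas

We maintain a fractional hierarchy, represented by a metric that minimizes a regularized cost. The minimum only increases. While it increases very little, strict convexity keeps the metric stable in two ways. Most edges keep their lengths, and most points keep their neighborhoods at every scale. A tree sampled from an old metric can then be adapted to the new graph by moving a few points.

We first fix the ground set. For $m=8,16,32,\dots$, the times $m/2<t\le m$ form a *stage*. The first four times are solved exactly. During a stage we work on $V=[m]$, treat future points as isolated, and output the restriction to $[t]$. Isolated points do not affect the optimum, since they can be split off at the root. Within a stage, the weights only increase. While they are all zero we output a fixed tree.

Put $L=\ln m$, and assume $1/n\le\varepsilon\le1$. We describe the algorithm with exact minimizers of convex programs. The analysis uses only inequalities between objective values, so inverse-polynomial accuracy suffices, at the price of changing constants.

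### 5.2. A stable relaxation

A *relaxation* is a compact convex set $\mathcal K$ of metrics on $V$ with two properties:

- distances between distinct points lie in $[1,m]$;
- for every hierarchy $T$, some $d\in\mathcal K$ satisfies $d\le2\rho_T$.

Consider a sequence of *states* $(w_t,\mathcal K_t)$ in which the weights grow and the relaxations shrink. One arrival may produce several states. We identify a time with the last state it produces.

Let $\mathcal S=\{8,16,\dots,8m\}$ be a set of scales, and let $J=|\mathcal S|=O(L)$. For a parameter $\eta\in(0,1]$ and a sufficiently small constant $c_1$, set

$$\zeta=\frac{c_1\eta}{L^2},\qquad\tau=\frac{\zeta^2}{L},\qquad\kappa=\frac{\zeta}{128JL},\qquad p=1+\frac1L .$$

Define $E_t(d)=\langle w_t,d^p\rangle$. On $[1,m]$ we have $x\le x^p\le ex$.

**Phases.** Index the first state of a phase by $0$. Let $y$ minimize $E_0$ over $\mathcal K_0$, and put $B=E_0(y)$. The phase lasts as long as $\min_{\mathcal K_t}E_t\le(1+\tau)B$. Throughout the phase, $1\le B\le6\,\mathsf{opt}_t$. Define

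$$\mu_v=\frac1{2m}+\frac1{4B}\sum_uw_0(u,v)\,y(u,v)^p,$$

$$\Psi(d)=\frac1{2JL}\sum_{\ell\in\mathcal S}\sum_v\mu_v\ln\sum_ue^{-d(u,v)/\ell}+\frac1{m^4}\sum_{\{u,v\}}d(u,v)^2 .$$

Then $\mu$ is a probability measure on $V$, and $\Psi$ is convex with values in $[0,1]$. Let $d_t$ minimize $P_t=E_t+\tau B\Psi$ over $\mathcal K_t$. Within the phase, the value $P_t(d_t)$ is nondecreasing and lies in $[B,(1+2\tau)B]$. In particular, $\langle w_t,d_t\rangle\le3B$.

**Epochs.** An epoch is a maximal run of states in a phase on which $\lfloor P_t(d_t)/(\kappa\tau B)\rfloor$ is constant. A stage has $O(\tau^{-1}\log n)$ phases, and a phase has $O(1/\kappa)$ epochs. All stages together therefore have $O(\eta^{-3}\log^{11}n)$ epochs.

**Lemma 5.1.** *Let $r\le t$ be states in one epoch. There is a set $Z$ with $\mu(Z)\le\zeta$ such that $d_r(u,v)\le32\ln(4m)\,d_t(u,v)$ for all $u,v\notin Z$.*

*Proof.* We have $P_r(d_t)\le P_t(d_t)\le P_r(d_r)+\kappa\tau B$. The midpoint $\bar d=(d_r+d_t)/2$ lies in $\mathcal K_r$, so $P_r(\bar d)\ge P_r(d_r)$. Hence the midpoint gap satisfies

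$$\tfrac12P_r(d_r)+\tfrac12P_r(d_t)-P_r(\bar d)\le\kappa\tau B/2 .$$

Let $a_{v}^\ell$ and $b_{v}^\ell$ be the distributions on $V$ proportional to $e^{-d_r(\cdot,v)/\ell}$ and $e^{-d_t(\cdot,v)/\ell}$. The midpoint gap of the logarithmic term indexed by $(\ell,v)$ equals

$$-\ln\sum_u\sqrt{a_v^\ell(u)\,b_v^\ell(u)}\ \ge\ \tfrac12\,\mathrm{TV}(a_v^\ell,b_v^\ell)^2,$$

where TV is total variation distance. All other terms of $P_r$ are convex, so

$$\sum_{\ell,v}\mu_v\,\mathrm{TV}(a_v^\ell,b_v^\ell)^2\le2\kappa JL.$$

Let $Z$ consist of the points $v$ for which this distance exceeds $1/8$ at some scale. Then $\mu(Z)\le128\kappa JL=\zeta$.

Take distinct $u,v\notin Z$, and choose $\ell\in\mathcal S$ with $8d_t(u,v)\le\ell<16d_t(u,v)$. By the triangle inequality, $b_u^\ell\ge e^{-1/4}b_v^\ell$ pointwise. So $\mathrm{TV}(b_u^\ell,b_v^\ell)\le1/4$, and hence $\mathrm{TV}(a_u^\ell,a_v^\ell)\le1/2$.

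The distribution $a_u^\ell$ puts more than $3/4$ of its mass on the $d_r$-ball of radius $\ell\ln(4m)$ around $u$, and the same holds for $v$. The two balls must therefore meet, which gives $d_r(u,v)\le2\ell\ln(4m)$. ∎

**Lemma 5.2.** *Let $r\le t$ be states in one epoch. There are a map $f$ with $\mathrm{mv}(f)\le\eta m$ and weights $w^*\ge0$ such that $\langle w^*,d_r\circ f\rangle\le\eta B$ and, for every pseudometric $\rho$ on $V$,*

$$\langle w_t,\rho\circ f\rangle\le\langle w_r,\rho\rangle+\langle w^*,\rho\circ f\rangle .$$

*Proof.* Take $Z$ from Lemma 5.1. It has at most $2\zeta m<\eta m$ points. Let $w^*=w_t$ on pairs that meet $Z$, and $w^*=w_t-w_0$ on all other pairs. Since $w_0\le w_r$, the displayed inequality holds for every $f$ that fixes $V\setminus Z$.

We next show that $w^*$ is cheap under $d_t$. We have

$$\langle w^*,d_t\rangle\le\langle w_t-w_0,d_t\rangle+\langle w_0,|d_t-y|\rangle+\sum_{\{u,v\}\cap Z\ne\emptyset}w_0(u,v)\,y(u,v).$$

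Because $d_t\in\mathcal K_0$, we have $B\le E_0(d_t)\le E_t(d_t)\le(1+2\tau)B$. So the first term is at most $2\tau B$. The third term is at most $4B\mu(Z)$, by the definition of $\mu$.

For the second term, note that the midpoint gap of $E_0$ between $y$ and $d_t$ is at most $\tau B$. Since $(x^p)''\ge1/(Lx)$ for $x\ge1$, this gives

$$\Big\langle w_0,\frac{(d_t-y)^2}{d_t+y}\Big\rangle\le8L\tau B .$$

Also $\langle w_0,d_t+y\rangle\le4B$. By Cauchy–Schwarz, the second term is at most $\sqrt{32L\tau}\,B$.

Altogether $\langle w^*,d_t\rangle=O(\zeta B)$. Fact 2.1 gives a map $f:V\to V\setminus Z$ that fixes $V\setminus Z$ and has $\langle w^*,d_t\circ f\rangle=O(L\zeta B)$. By Lemma 5.1, $\langle w^*,d_r\circ f\rangle=O(L^2\zeta B)$. This is at most $\eta B$ when $c_1$ is small enough. ∎

### 5.3. From metrics to trees

The algorithm has a parameter $\alpha\ge1$. It needs a procedure for drawing a target tree from $d_t$, and at each time a tree $T'$ of cost $O(\alpha)\mathsf{opt}_t$. We measure a target $T$ by

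$$g_t(T)=\min_{\pi:V\to V}\Big[\langle w_t,\rho_T\circ\pi\rangle+\frac{\alpha B}{\varepsilon m}\,\mathrm{mv}(\pi)\Big].$$

Within an epoch, $g_t(T)$ is nondecreasing in $t$.

**Algorithm 1** (processing arrival $t$)

1. Update the state and compute $d_t$. If a new epoch has begun, draw a new target $T$.
2. Using Fact 2.2, find a map $\pi$ whose value is at most $c_0\,g_t(T)$.
3. If this value exceeds $40c_0\alpha B$, draw a new target and return to step 2.
4. Output the tree that Lemma 4.1 builds from $T$, $\pi$ and $T'$.

Call a target *safe* if $g_t(T)\le40\alpha B$ for the rest of its epoch, under every continuation of the stream available to the adversary.

**Lemma 5.3.** *Suppose that each draw, conditioned on the past, is safe with probability at least $1/2$. Then Algorithm 1 is always $O(\alpha)$-approximate. In expectation it makes $O(\eta^{-3}\log^{11}n)$ reclusterings at tolerance $O(\varepsilon)$.*

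*Proof.* At step 4 we have $\langle w_t,\rho_T\circ\pi\rangle\le40c_0\alpha B$ and $\mathrm{mv}(\pi)\le40c_0\varepsilon m$. By Lemma 4.1 and $B\le6\,\mathsf{opt}_t$, the output costs $O(\alpha)\mathsf{opt}_t$ and is within $O(\varepsilon m)$ moves of the target. Since $m<2t$, the times that share a target form an interval with tolerance $O(\varepsilon)$. Step 3 never rejects a safe target, so an epoch uses at most two targets in expectation. ∎

### 5.4. The algorithm for oblivious adversaries

**Theorem 5.4.** *Let $\mathcal A$ be an $\alpha$-approximation algorithm for Dasgupta's cost on weighted graphs with at most $2n$ points. There is a randomized online algorithm that is always $O(\alpha)$-approximate and, on every fixed stream, makes $O(\varepsilon^{-3}\log^{11}n)$ reclusterings at tolerance $\varepsilon$ in expectation. It runs in expected polynomial time with oracle access to $\mathcal A$.*

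Taking $\mathcal A$ to be exhaustive search gives a constant approximation.

*Proof.* Set $\eta=\varepsilon$ and $T'=\mathcal A(w_t)$. Each stage begins with the relaxation consisting of all metrics with distances in $[1,m]$.

*Drawing a target.* Given the current minimizer $d$, run the multiplicative weights method (Arora et al., 2012) with one expert for each pair. When the distribution on pairs is $z$, call $\mathcal A$ on the weights $\tilde w=z/d$. Note that $\langle\tilde w,d\rangle=1$. If $\mathcal A$ returns $T$, give each pair the payoff $\rho_T/d\in[0,m]$.

Suppose every call returns a tree with $\langle\tilde w,\rho_T\rangle\le2\alpha$. After $O(m^2\log m)$ calls, the average payoff of each pair is at most $2\alpha+1$. A uniformly random returned tree then satisfies

$$\mathbb E\rho_T\le3\alpha\,d\quad\text{on every pair}.\tag{4}$$

We draw targets from this distribution.

Suppose instead that some call returns a tree of cost above $2\alpha$. Then every hierarchy has $\langle\tilde w,\rho_T\rangle\ge2$. We add the constraint $\langle\tilde w,x\rangle\ge2$ to the relaxation, which creates a new state, and repeat with the new minimizer.

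The new minimizer is at least $2d\ge d+1$ on some pair. If the phase continues, the quadratic term of $\Psi$ shows that the minimum value has risen by at least $\tau B/(2m^4)$. So a phase adds $O(m^4)$ constraints, and every arrival ends in a state satisfying (4).

*Safety.* For a fixed stream, the sequence of states does not depend on the targets drawn. Suppose $T$ is drawn at time $r$, and let $t$ be the last time of its epoch. The map $f$ and the weights $w^*$ of Lemma 5.2 are independent of $T$. Taking $\pi=f$ and using (4),

$$\mathbb E\,g_t(T)\le3\alpha\langle w_r,d_r\rangle+3\alpha\langle w^*,d_r\circ f\rangle+\alpha B\le13\alpha B .$$

By Markov's inequality and the monotonicity of $g$, the target is safe with probability at least $1/2$. Apply Lemma 5.3 and rescale $\varepsilon$. ∎

## 6. Matching the Lower Bound

An adaptive adversary can choose its edges after seeing the target. To withstand this, we need a target for which perturbation gives a bound on every pair at once.

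**Theorem 6.1.** *There is an online algorithm, running in expected polynomial time, that is always $O(\sqrt{\log n})$-approximate and makes $O(\varepsilon^{-3}\log^{16}n)$ reclusterings at tolerance $\varepsilon$ in expectation against any adaptive adversary. With unlimited computation it can be made deterministic.*

*Proof.* We use a dyadic form of the relaxation of Charikar & Chatziafratis (2017). For $0\le j<\log_2m$, let $X^j$ be a positive semidefinite matrix with unit diagonal, nonnegative entries and row sums at most $2^j$. Require $d^j(u,v)=1-X^j_{uv}$ to obey the triangle inequality. Let $\mathcal K$ be the set of all sums $d=\sum_j2^jd^j$.

The constraints force $X^0=I$, so distances lie in $[1,m]$. Given a hierarchy $T$, let $X^j$ be the block matrix of its maximal clusters of size at most $2^j$. This gives $d\le2\rho_T$. So $\mathcal K$ is a relaxation, and we keep it fixed.

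*Drawing a target.* We split clusters from the top down. A cluster $C$ with $|C|\ge2$ has *level* $j=\lfloor\log_2|C|\rfloor-1$. By the row-sum constraint, $d^j$ averages at least $1/2$ over $C\times C$. Apply Fact 2.3 to unit vectors with Gram matrix $X^j$, restricted to $C$. This gives sets $A_C,A'_C\subseteq C$ of size $\Omega(|C|)$ at $d^j$-distance at least $\Delta=\Theta(1/\sqrt L)$.

Define $h_C(v)=d^j(v,A_C)$ for all $v\in V$. Draw $\theta_C$ uniformly from $(0,\Delta)$. The left child of $C$ consists of its points with $h_C\le\theta_C$, and the right child of the rest. Sizes shrink by a constant factor at each split. So every root-to-leaf path of the resulting tree $T$ has $O(1)$ nodes at each level, and $O(L)$ nodes in all.

*Perturbing the target.* Let $\delta=c_2\varepsilon\Delta/L$ for a small constant $c_2$. For the analysis, draw independent offsets $\xi_C$ uniformly from $[-\delta,\delta]$. Route each $v\in V$ down $T$, going left at $C$ when $h_C(v)\le\theta_C+\xi_C$. Let $\sigma(v)$ be the leaf that $v$ reaches, and put $\bar\rho_T=\mathbb E_\xi[\rho_T\circ\sigma]$. We claim:

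- (a) $\bar\rho_T\le O(1/\delta)\,d$ for every outcome of the draw;
- (b) $\mathbb E\,\bar\rho_T\le O(1/\Delta)\,d$;
- (c) $\mathbb E\,\mathrm{mv}(\sigma)\le\varepsilon m$.

Suppose $u$ and $v$ reach a node $C$ of level $j$ together. They part there only if $\theta_C+\xi_C$ falls in an interval of length $|h_C(u)-h_C(v)|\le d^j(u,v)$. Over $\xi_C$ alone, this has probability at most $d^j(u,v)/(2\delta)$. Over $\theta_C$, which is drawn after $C$ and $h_C$ are determined, it has probability at most $d^j(u,v)/\Delta$. Parting costs $|C|<2^{j+2}$, and the route contains $O(1)$ nodes of level $j$. Summing over the levels proves (a) and (b).

A point $v$ leaves its own path at $C$ only if $|h_C(v)-\theta_C|\le\delta$. This has probability at most $2\delta/\Delta$ at each of $O(L)$ nodes, which proves (c) for small $c_2$.

The proof of (b) with zero offsets also gives $\mathbb E\rho_T\le O(1/\Delta)\,d$. So repeated draws from $d_t$ supply the tree $T'$, with cost $O(\sqrt L)B$.

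*Safety.* Set $\eta=\delta$ and $\alpha=c_3\sqrt L$ for a large constant $c_3$. Let $T$ be drawn at time $r$, and let $t\ge r$ be any time of its epoch under any continuation. Take $f$ from Lemma 5.2, use $\pi=\sigma\circ f$, and average over $\xi$. By (a), $\langle w^*,\bar\rho_T\circ f\rangle\le O(\eta/\delta)B=O(B)$. Since $\mathrm{mv}(\pi)\le\mathrm{mv}(f)+\mathrm{mv}(\sigma)$,

$$g_t(T)\le\langle w_r,\bar\rho_T\rangle+O(B)+\frac{\alpha B}{\varepsilon m}\big(\eta m+\mathbb E_\xi\,\mathrm{mv}(\sigma)\big).\tag{5}$$

The right-hand side does not depend on the future. By (b) and (c), its expectation over the draw is at most $O(\sqrt L)B+2\alpha B\le20\alpha B$. So the target is safe with probability at least $1/2$. Lemma 5.3 now applies with $\eta=\Theta(\varepsilon L^{-3/2})$, and we rescale $\varepsilon$.

With unlimited computation, search for a draw that makes the right-hand side of (5) at most $40\alpha B$, and let $T'$ be an optimal tree. This removes the randomness. ∎

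## 7. Conclusions and Future Work

Against an oblivious adversary, hierarchical clustering can be made consistent at a constant-factor loss. For deterministic algorithms and adaptive adversaries the loss is $\sqrt{\log n}$, up to a $\log\log n$ factor, and no amount of computation removes it.

Three questions remain open. The first is to close the $\log\log n$ gap. The second is whether a deterministic constant approximation is possible with $2^{O(\sqrt{\log n})}$ reclusterings, or needs polynomially many. The third is whether the small corrections between reclusterings can be arranged so that our algorithms make only $n\,\mathrm{polylog}\,n$ moves in total.
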